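# Limits of Norm-Constrained Optimism in Multinomial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary logistic bandits, optimism over a loss-based confidence set can avoid polynomial factors of the norm bound $S$ in the leading regret term. On the unit ball, it also avoids the exponentially large constant $\kappa$. We prove limits on such improvements in the multinomial model of Lee, Yun and Jun (2024a), which has $K+1$ outcomes and a $K\times d$ parameter of Frobenius norm at most $S$.

First, let one outcome be rewarded, and let the arm-set be the ellipsoid with semi-axes $(1,r,\dots,r)$, with $K$ and $r$ fixed. We consider all algorithms that maximize valid upper confidence bounds no larger than the norm constraint permits, and we find a critical ratio $r_c$. Below $r_c$, each of them has linear regret for $e^{\Omega(\min\{d,S\})}$ rounds on some instance. Above $r_c$, for $d>K$, one of them has regret $\mathrm{poly}(d,S,\log T)\sqrt T$. We have $r_c=0$ for two outcomes and $r_c=1/\sqrt2$ for three.

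Second, we show that loss-based optimism attains the leading term $d\sqrt{KT}\min\{S,\sqrt K\}$, up to logarithms. No valid choice of radius does better, provided that $S$ exceeds a constant multiple of $\log K$ and $T$ lies between a polynomial in $d,K,S$ and an exponential in $\min\{d,K\}$.

| Arm-set | Algorithm | Regret |
|---|---|---|
| Any | Improved MNL-UCB+ (Lee et al., 2024a) | $\le d\sqrt K S\sqrt T+d^2K^2S^{3/2}\kappa$ |
| Ellipsoid, $r<r_c$ | Every UCB algorithm (Theorem 1a) | $\ge\min\{T,e^{c\min\{d,S\}}\}$ |
| Ellipsoid, $r>r_c$ | Some UCB algorithm (Theorem 1b) | $\le d^3S^{K+6}\sqrt T$ |
| Any | LossOFU (Theorem 2a) | $\le d\sqrt{KT}\min\{S,\sqrt K\}+d^2KS^2\kappa_{\mathcal X}$ |
| Ellipsoid, any $r$ | Forced warm-up, then LossOFU (Theorem 2b) | $\le d\sqrt{KT}\min\{S,\sqrt K\}+d^2K^2S^2/r^2$ |
| A finite set | Every valid loss-based algorithm (Theorem 3) | $\ge d\sqrt{KT}\min\{S,\sqrt K\}$ |

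*Table 1: Constants and logarithms are omitted. Section 2 defines the algorithm classes, and the theorems give the parameter ranges.*

## 1 INTRODUCTION

A standard way to improve a logistic bandit algorithm is to keep the optimistic rule and shrink its confidence set. The learner maintains a set $\mathcal C_t$ inside the parameter ball of radius $S$. It then plays the arm with the highest reward under any member of $\mathcal C_t$.

Lee et al. (2024a) took this route with their regret-to-confidence-set conversion (R2CS), which certifies a sublevel set of the logistic loss. For binary rewards, their algorithm OFULog+ has regret of order
$$dS\sqrt{T/\kappa_\star}+\min\{d^2S^2\kappa_{\mathcal X},\,R_{\mathcal X}(T)\},$$
up to logarithms. Here $\kappa_\star$ and $\kappa_{\mathcal X}$ are inverse curvatures. The term $R_{\mathcal X}(T)$, due to Abeille et al. (2021), reflects the geometry of the arm-set and has no exponential factor on the unit ball. Lee et al. (2024b) later removed the polynomial dependence on $S$.

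The multinomial bound of Lee et al. (2024a), shown in Table 1, has a factor $S$ in its leading term and no counterpart of $R_{\mathcal X}(T)$. The bounds of Amani and Thrampoulidis (2021), Zhang and Sugiyama (2023), Boudart et al. (2025) and He et al. (2026) also contain $\kappa$, whatever the shape of the arm-set. We ask whether a better confidence set could remove these two features.

**Contributions.** For the transient term, we show that no confidence set inside the parameter ball suffices, already with three outcomes on an ellipsoid with axis ratio two. The optimistic rule then pays $\kappa^{\Omega(1)}$ when $d\ge S$, although a short forced warm-up makes the regret polynomial. We also determine the exact axis ratio at which this obstruction appears (Theorem 1).

For the leading term, we show that the rate $d\sqrt K S\sqrt T$ is the true cost of loss-based optimism when $\log K\lesssim S\le\sqrt K$, up to logarithms and over a wide range of horizons (Theorems 2 and 3). The lower bound allows any data-dependent radius that preserves coverage. Supplying R2CS with a better online learner therefore cannot avoid it.

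Both lower bounds concern classes of algorithms. They are not minimax bounds over all policies.

**Outline.** Section 2 defines the model and the algorithm classes. Section 3 treats the transient term and Section 4 the leading term. Appendix A proves three auxiliary lemmas.

**Notations.** We write $A\lesssim B$ when $A\le CB$ for a universal constant $C$, with no logarithms hidden. The Euclidean ball is $\mathcal B^d(\cdot)$, and $\mathcal B(S)$ is the Frobenius ball in $\mathbb R^{K\times d}$. Every $z\in\mathbb R^K$ is extended by $z_0=0$, and every parameter matrix by a zero row with index $0$.

## 2 PROBLEM SETTING

In round $t\le T$, the learner plays $x_t$ from a fixed arm-set $\mathcal X$. It observes $y_t\in\{0,\dots,K\}$, which equals $k$ with probability $\mu_k(\Theta_\star x_t)$, where $\mu_k(z)=e^{z_k}/\sum_{i=0}^Ke^{z_i}$. The reward is $\rho_{y_t}$. With $f(x,\Theta)=\sum_k\rho_k\mu_k(\Theta x)$, the regret is
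$$\mathrm{Reg}^B(T)=\sum_{t=1}^T\Big\{\max_{x\in\mathcal X}f(x,\Theta_\star)-f(x_t,\Theta_\star)\Big\}.$$

**Assumption 1.** The set $\mathcal X\subseteq\mathcal B^d(1)$ is compact, and $\rho\in[0,1]^{K+1}$ is known.

**Assumption 2.** $\Theta_\star\in\mathcal B(S)$, and the learner knows $S\ge1$ and $T$.

The usual convention $\rho_0=0$ is recovered by subtracting $\rho_0$ from all rewards. We use the quantities
$$K_S=\min\{K,S^2\},\qquad \kappa_{\mathcal X}=\max_{x\in\mathcal X,\;0\le k\le K}\frac1{\mu_k(\Theta_\star x)},\qquad \bar f(x)=\max_{\Theta\in\mathcal B(S)}f(x,\Theta).$$
The constant $\kappa$ of earlier work is the inverse of the smallest eigenvalue of the softmax Jacobian over $\mathcal X\times\mathcal B(S)$. It is at most $(K+1)^2e^{4S}$.

**Definition 1.** A *UCB algorithm* plays a maximizer of an index $U_t:\mathcal X\to\mathbb R$ that is computed from the past and satisfies $U_t\le\bar f$. For every $\Theta_\star\in\mathcal B(S)$, with probability at least $3/4$, we require $U_t\ge f(\cdot,\Theta_\star)$ for all $t\le T$. Randomization and arbitrary tie-breaking are allowed.

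This includes optimism over any valid confidence sets $\mathcal C_t\subseteq\mathcal B(S)$, convex or not. Some cap on the index is needed, since otherwise every policy is an index rule. Bonus-based methods such as MNL-UCB+ are included only if their indices are truncated at $\bar f$.

Let $\mathcal L_t(\Theta)=-\sum_{s<t}\log\mu_{y_s}(\Theta x_s)$.

**Definition 2.** A *loss-based algorithm* chooses a threshold $\tau_t\ge\min_{\mathcal B(S)}\mathcal L_t$ from the past. It then takes a maximizer $(x_t,\Theta_t)$ of $f$ over $\mathcal X\times\mathcal C_t$, where
$$\mathcal C_t=\{\Theta\in\mathcal B(S):\mathcal L_t(\Theta)\le\tau_t\}.$$
It is *valid at $\Theta_\star$* if $\mathbb P[\forall t\le T,\ \Theta_\star\in\mathcal C_t]\ge3/4$.

We write LossOFU for the choice
$$\tau_t=\min_{\mathcal B(S)}\mathcal L_t+\beta^2,\qquad \beta^2=2dK\log(3ST)+2\log(20T)+4.$$
This is the multinomial version of the OFULog+ rule.

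**Three tools.** For a round $s$ and $\Theta\in\mathcal B(S)$, put $p=\mu(\Theta_\star x_s)$, $q=\mu(\Theta x_s)$, $\Delta=\Theta-\Theta_\star$ and $\delta=\Delta x_s$. The rows of $\Delta$ are written $\Delta_k$. Define
$$H_s^2(\Theta)=\sum_{k=0}^K(\sqrt{p_k}-\sqrt{q_k})^2,\qquad Q_s(\Theta)=\mathrm{Var}_{k\sim p}(\delta_k).$$

**Lemma 1.** For any policy, with probability at least $1-1/(20T)$, all $t\le T$ and $\Theta\in\mathcal B(S)$ satisfy
$$\sum_{s<t}H_s^2(\Theta)\le\mathcal L_t(\Theta)-\mathcal L_t(\Theta_\star)+\beta^2.$$

Call $\Theta\in\mathcal B(S)$ *plausible at time $t$* if $\sum_{s<t}H_s^2(\Theta)\le2\beta^2$. The plausible set shrinks with $t$. On the event of Lemma 1, the set $\mathcal C_t$ of LossOFU contains $\Theta_\star$, and all its members are plausible.

**Lemma 2.** The following hold.

- (a) $Q_s\le(2+2\|\delta\|_\infty)^2H_s^2\le36S^2H_s^2$.
- (b) $\min\{p_i,p_k\}(\delta_i-\delta_k)^2\le2Q_s$ for all outcomes $i,k$.
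- (c) If $\|\delta\|_\infty\le1$, then $|f(x_s,\Theta)-f(x_s,\Theta_\star)|\le2\sqrt{Q_s}$.

The third tool is an elliptical potential bound in which the Frobenius constraint replaces the dimension $dK$ by $dK_S$.

**Lemma 3.** Let $\mathcal T$ be a set of rounds and let $B\ge1$. Suppose that for each $t\in\mathcal T$, the parameter $\Theta_t\in\mathcal B(S)$ satisfies $\sum_{s\in\mathcal T,\,s<t}Q_s(\Theta_t)\le B$. Then
$$\sum_{t\in\mathcal T}\min\{1,Q_t(\Theta_t)\}\lesssim B\,dK_S\log(3ST).$$

## 3 A SHARP THRESHOLD FOR THE TRANSIENT TERM

**Overview and Main Theorem.** In this section, outcome $j$ has reward one and all others have reward zero. The arm-set is
$$\mathcal E_r=M\mathcal B^d(1),\qquad M=\mathrm{diag}(1,r,\dots,r),\qquad 0<r\le1.$$
Define
$$r_c=\begin{cases}0&\text{if }K=1,\\ 1/\sqrt2&\text{if }K\ge2\text{ and }j\ne0,\\ \sqrt{1-1/K}&\text{if }K\ge2\text{ and }j=0.\end{cases}$$

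**Theorem 1 (Threshold for UCB Algorithms).** There are constants $c,C>0$, depending only on $K,j,r$, such that the following hold.

(a) If $r<r_c$ and $d\ge2$, then for every UCB algorithm there is $\Theta_\star\in\mathcal B(S)$ with
$$\mathbb E[\mathrm{Reg}^B(T)]\ge\tfrac14\min\Big\{T,\ \big\lfloor c\,e^{c\min\{d,S\}}\big\rfloor\Big\}.$$

(b) If $r>r_c$ and $d>K$, then some UCB algorithm satisfies, for every $\Theta_\star\in\mathcal B(S)$,
$$\mathbb E[\mathrm{Reg}^B(T)]\le C\,d^3S^{K+6}\sqrt T\log(3ST).$$

**Remark 1.** For $d\ge S$, part (a) gives linear regret for $\kappa^{\Omega(1)}$ rounds. When $j=0$, it applies to every $r<1$ once $K>1/(1-r^2)$. The obstruction therefore occurs arbitrarily close to the unit ball, with a number of outcomes that does not grow with $d$ or $S$.

**Proof Sketch of Theorem 1.** A short arm cannot have a very high reward under any parameter in $\mathcal B(S)$. If the true optimal value is high enough, a UCB algorithm must therefore stay away from the equator of $\mathcal E_r$.

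When $r<r_c$, such a high value is compatible with two unrewarded outcomes dominating almost everywhere else, one on each side of the equator. The algorithm is then left to search for an exponentially small cap.

When $r>r_c$, these requirements conflict. Either the rewarded outcome is visible at a pole, or the equator can be explored.

**Common notation.** Write $x^{(1)}$ for the first coordinate of $x$. Define the margin
$$\mathrm{mar}(z)=z_j-\max_{k\ne j}z_k.$$
It is positively homogeneous, and
$$\mathrm{mar}(z)-\log K\le\log\frac{\mu_j(z)}{1-\mu_j(z)}\le\mathrm{mar}(z).\tag{1}$$
Let $\nu$ be its maximum over unit vectors, attained at $z^\circ$. For $j=0$ we have $\nu=1/\sqrt K$ and $z^\circ=-\mathbf 1/\sqrt K$. For $j\ne0$ we have $\nu=1$ and $z^\circ=e_j$.

The margin is $\ell$-Lipschitz, with $\ell=1$ if $j=0$ or $K=1$, and $\ell=\sqrt2$ otherwise. In every case,
$$\nu=\ell\sqrt{1-r_c^2}.\tag{2}$$
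Finally, $\bar f(x)=\phi(S\|x\|)$ for the nondecreasing function $\phi(R)=\max_{\|z\|\le R}\mu_j(z)$.

### 3.1 Complete Proof of Theorem 1(a)

**Constructing the instances.** Since $r<r_c$, we have $K\ge2$. There is a unit vector $a^\circ\in\mathbb R^K$ with the following properties:

- $\langle a^\circ,z^\circ\rangle>r$;
- the numbers $a_0^\circ=0,a_1^\circ,\dots,a_K^\circ$ are distinct;
- $a_j^\circ$ is neither the largest nor the smallest of them.

For $j\ne0$, pick $k\notin\{0,j\}$ and perturb $(e_j+e_k)/\sqrt2$ so that $a_k^\circ>a_j^\circ$. For $j=0$, perturb $-(0,1,\dots,1)/\sqrt{K-1}$ so that $a_1^\circ>0$. Both unperturbed vectors have inner product $r_c$ with $z^\circ$.

For $\epsilon\in(0,1)$ and $\zeta>0$, set
$$a=\epsilon a^\circ,\qquad b=\frac{\zeta z^\circ-\epsilon^2a^\circ}{r\sqrt{1-\epsilon^2}}.$$
At $\zeta=r$,
$$\|a\|^2+\|b\|^2=1-2\epsilon^2\Big(\frac{\langle a^\circ,z^\circ\rangle}{r}-1\Big)+O(\epsilon^4).$$
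We may thus fix a small $\epsilon$, and then some $\zeta>r$, with $\|a\|^2+\|b\|^2\le1$.

Draw $u$ uniformly from $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$, and let
$$\Theta_\star=S(ae_1^\top+bu^\top)\in\mathcal B(S).$$
The arm $x^u=\epsilon e_1+r\sqrt{1-\epsilon^2}\,u$ belongs to $\mathcal E_r$ and satisfies $\Theta_\star x^u=S\zeta z^\circ$.

We may assume that $S$ exceeds any given constant, since otherwise the claimed bound is zero for small $c$. In particular, (1) gives $f(x^u,\Theta_\star)\ge3/4$.

**Optimism excludes the equator.** On the event that the indices are valid,
$$\bar f(x_t)\ge U_t(x_t)\ge U_t(x^u)\ge f(x^u,\Theta_\star).$$
By (1), this implies $S\nu\|x_t\|\ge S\nu\zeta-\log K$. Since $\|x\|\le|x^{(1)}|+r$ on $\mathcal E_r$, for large $S$ we obtain
$$|x_t^{(1)}|\ge h:=(\zeta-r)/2\qquad\text{for all }t\le T.\tag{3}$$

**The remaining arms reveal almost nothing.** Let $2\gamma$ be the smallest gap among $a_0,\dots,a_K$. Let $k_+$ and $k_-$ index the largest and smallest of them. Neither equals $j$.

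Fix an arm $x$ with $|x^{(1)}|\ge h$. By Hoeffding's inequality, $|\langle u,x\rangle|\le\gamma h/2$ except with probability $2e^{-(d-1)\gamma^2h^2/8}$. When this bound holds, the logit of $k_+$ or $k_-$, according to the sign of $x^{(1)}$, exceeds every other logit by $S\gamma h$. Averaged over $u$, a different outcome has probability at most
$$\xi=2e^{-(d-1)\gamma^2h^2/8}+Ke^{-S\gamma h}.$$

**Wrapping up the proof.** Run a reference copy of the algorithm with the same internal randomness. Answer $k_+$ when it plays an arm with $x^{(1)}\ge0$, and $k_-$ otherwise. Its arms are independent of $u$.

Let $T_0=\min\{T,\lfloor1/(4\xi)\rfloor\}$. The probability that the two runs first differ within $T_0$ rounds, at an arm with $|x^{(1)}|\ge h$, is at most $T_0\xi\le1/4$. By (3), they first differ at some other arm with probability at most $1/4$.

So with probability at least $1/2$, the algorithm earns nothing in the first $T_0$ rounds. Its expected regret, averaged over $u$, is at least $3T_0/4-T_0/2=T_0/4$. Some value of $u$ attains this bound. ∎

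### 3.2 Complete Proof of Theorem 1(b)

Constants in this proof may depend on $K,j,r$. The following lemma shows why the construction above fails for $r>r_c$.

**Lemma 4.** There is a constant $S_0\ge2$ with the following property. If $S\ge S_0$, $\Theta\in\mathcal B(S)$, $x\in\mathcal E_r$, $x^{(1)}\ge0$ and $f(x,\Theta)>\phi(Sr)$, then $\mathrm{mar}(\Theta e_1)>0$.

*Proof.* Put $z=\Theta x$ and $w=x^{(1)}$. The hypothesis gives $\|z\|>Sr$, so $\|x\|>r$ and $w>0$. By (1), it also gives $\mathrm{mar}(z)\ge Sr\nu-\log K$.

Let $\Theta^\perp=\Theta-zx^\top/\|x\|^2$. Since $\|x\|^2\le r^2+(1-r^2)w^2$,
$$\|\Theta^\perp\|_F^2\le S^2-\frac{S^2r^2}{\|x\|^2}\le\frac{S^2(1-r^2)w^2}{\|x\|^2}.$$
We have $\Theta^\perp x=0$, and the component of $e_1$ orthogonal to $x$ has norm at most $r/\|x\|$. Hence
$$\big\|\,\|x\|^2\Theta e_1-wz\big\|=\|x\|^2\,\|\Theta^\perp e_1\|\le Sr\sqrt{1-r^2}\,w.$$
The Lipschitz property and (2) now give
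$$\|x\|^2\,\mathrm{mar}(\Theta e_1)\ge w\Big[Sr\ell\Big(\sqrt{1-r_c^2}-\sqrt{1-r^2}\Big)-\log K\Big].$$
This is positive for large $S$. ∎

For $S<S_0$, the constant $\kappa_{\mathcal X}$ is bounded, and Theorem 2(a) below proves the claim. Assume from now on that $S\ge S_0$.

**The algorithm.** Let $N=\lceil C_0dS^4\beta^2\rceil$ for a large constant $C_0$. First play $e_1$ and $-e_1$, each $N$ times. Then follow LossOFU, and call these rounds *regular*. After each regular round $t$, with independent probability $T^{-1/2}$, perform the following *sweep*.

1. Take a $1/S$-net, of size at most $(3S)^{K+2}$, of the unit sphere of $E_t=\mathrm{span}\{e_1,\dots,e_{K+1},M^{-1}x_t\}$.
2. For each net point $v$, form $v_0=v$ and $v_l=(v+e_l/S)/\|v+e_l/S\|$ for $1\le l\le d$.
3. Call a unit vector $v'$ *admissible* if $\bar f(Mv')\ge f(x_t,\Theta_t)$. Play $Mv_l$ exactly $N$ times for each admissible $v_l$.

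This is a UCB algorithm. The initial plays maximize the index $\bar f$. During a sweep, we keep the index of round $t$ and raise its value at the desired arm to $\bar f$. Admissibility makes that arm a maximizer. All these indices are valid on the event of Lemma 1, on which we now work.

**Rounds with a moderate overestimate.** Set $D=10+\log(4(K+1))$ and $\Lambda=(K+1)e^D$. In a regular round, let $p=\mu(\Theta_\star x_t)$ and $q=\mu(\Theta_tx_t)$. Call the round *bad* if $q_j>\Lambda p_j$.

In a regular round that is not bad, optimism and Jensen's inequality bound the regret by
$$q_j-p_j\le\Lambda p_j\log\frac{q_j}{p_j}\le\Lambda p_j(\delta_j-\mathbb E_p\delta)\le\Lambda\sqrt{Q_t(\Theta_t)}.$$
By Lemma 2(a), we may apply Lemma 3 with $B=72S^2\beta^2$. By Cauchy–Schwarz, these rounds cost $O(dS\sqrt T\log(3ST))$ in total.

**What a sweep learns.** Call an outcome *prominent* at a unit vector $v$ if its true logit at $Mv$ is within $D$ of the largest one. Call a unit vector $v\in E_t$ *open* if every unit vector within distance $3/S$ of it is admissible.

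If outcomes $i$ and $i'$ are prominent at the same open vector, then every parameter that is plausible after the sweep satisfies
$$\|M(\Delta_i-\Delta_{i'})\|\le1/K.\tag{4}$$

To see this, take the nearest net point. Its vectors $v_0,\dots,v_d$ lie within $3/S$ of the open vector, so all of them are played. Moving this distance changes true logit differences by at most $6$, so both outcomes have probability bounded below by a constant there. Lemma 2(a,b) gives
$$|\langle M(\Delta_i-\Delta_{i'}),v_l\rangle|=O(S\beta/\sqrt N)\qquad(0\le l\le d).$$
Since $e_l=S(\|v_0+e_l/S\|\,v_l-v_0)$, the norm in (4) is $O(\sqrt d\,S^2\beta/\sqrt N)$. This is at most $1/K$ for large $C_0$.

**A bad round leads to progress.** Call an outcome $k$ *linked* once all plausible parameters satisfy $\|M(\Delta_j-\Delta_k)\|\le1$. A linked outcome stays linked.

Consider a bad round, and let $k$ be a most likely true outcome at $x_t$. It is not linked, because otherwise
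$$q_j\le q_j/q_k\le e\,p_j/p_k\le e(K+1)p_j\le\Lambda p_j.$$
We claim that a sweep after this round links $k$. A bad round has $x_t\ne0$, and by symmetry we may assume $x_t^{(1)}\ge0$.

*Case 1: $\mathrm{mar}(\Theta_\star e_1)<-\log(4(K+1))$.* The true probability of $j$ at $e_1$ is below $1/(4(K+1))$. A parameter with positive margin at $e_1$ gives $j$ probability at least $1/(K+1)$. Each initial play of $e_1$ then contributes at least $1/(4(K+1))$ to its Hellinger sum, so that parameter is not plausible.

Thus $\mathrm{mar}(\Theta_te_1)\le0$, and Lemma 4 gives $f(x_t,\Theta_t)\le\phi(Sr)$. Every unit vector is therefore admissible. Since $\dim E_t>K$, some unit $v\in E_t$ has $\Theta_\star Mv=0$. All outcomes are prominent at $v$, and (4) links $k$.

*Case 2: $\mathrm{mar}(\Theta_\star e_1)\ge-\log(4(K+1))$.* Let $\tilde v=M^{-1}x_t/\|M^{-1}x_t\|$ and $\varrho=\|\tilde v-e_1\|$. If $\varrho<3/S$, the true margin is at least $-D$ at $M\tilde v$, and hence at $x_t$. This gives $p_j\ge1/\Lambda$, which is impossible in a bad round.

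So $\varrho\ge3/S$. Let $\mathcal A$ be the part of the shortest spherical arc from $e_1$ to $\tilde v$ on which $\|v-e_1\|\le\varrho-3/S$. A unit vector $v'$ within $3/S$ of $\mathcal A$ has first coordinate at least $\tilde v^{(1)}\ge0$. Therefore $\|Mv'\|\ge\|M\tilde v\|\ge\|x_t\|$, and $v'$ is admissible. Every point of $\mathcal A$ is thus open.

Outcome $j$ is prominent at $e_1$. The other end of $\mathcal A$ is within $3\sqrt2/S<5/S$ of $\tilde v$, because the full arc has angle at most $\pi/2$. So $k$ is prominent there.

The closed sets $\{v\in\mathcal A:i\text{ is prominent at }v\}$ cover the connected set $\mathcal A$. Hence $j$ and $k$ are joined by a chain of at most $K$ pairs of outcomes, each pair prominent at a common point. Summing (4) along the chain links $k$.

**Wrapping up the proof.** Outcome $j$ is linked from the start, so at most $K$ sweeps follow bad rounds. The sweep coins are independent of the past. The expected number of bad rounds before $K+1$ such sweeps would occur is therefore at most $(K+1)\sqrt T$.

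The expected number of all sweeps is at most $\sqrt T$. Each lasts at most
$$(3S)^{K+2}(d+1)N=O\big(d^3S^{K+6}\log(3ST)\big)$$
rounds. The initial plays cost at most $2N$, and the failure of Lemma 1 costs at most one in expectation. Adding the cost of the other regular rounds completes the proof. ∎

### 3.3 Comparison to Prior Work

Failures of optimism are known in other models. Lattimore and Szepesvári (2017) prove asymptotic suboptimality in linear bandits. Dong et al. (2021) show exponential over-exploration for neural network rewards, and Rajaraman et al. (2024) show that Eluder-UCB can have a suboptimal burn-in for ridge functions.

The device of a common coordinate together with a hidden, nearly orthogonal direction appears in the binary lower bound of Dong et al. (2019). Zhang (2026) hides a rewarded softmax outcome among a growing number of decoys in quantal Stackelberg games.

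In Theorem 1(a), the number of outcomes is constant and the bandit problem itself has polynomial regret, by Theorem 2(b). The obstruction comes from the interaction of optimism with the norm constraint. It applies to every confidence set in $\mathcal B(S)$ and every tie-breaking rule.

## 4 TIGHT DEPENDENCE ON $S$ IN THE LEADING TERM

**Overview and Main Theorems.** We now return to general arm-sets and rewards.

**Theorem 2 (Regret of LossOFU).**

(a) LossOFU satisfies
$$\mathbb E[\mathrm{Reg}^B(T)]\lesssim d\sqrt{KK_ST}\,\log(3ST)+d^2KS^2\kappa_{\mathcal X}\log^2(3ST).$$

(b) If $\mathcal B^d(r)\subseteq\mathcal X$, then a forced warm-up followed by LossOFU satisfies
$$\mathbb E[\mathrm{Reg}^B(T)]\lesssim\Big(d\sqrt{KK_ST}+d^2K^2S^2/r^2\Big)\log(3ST).$$

**Theorem 3 (Lower Bound for Every Valid Radius).** There are universal constants $c,C>0$ with the following property. Suppose that $d,K\ge2$ and
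$$S\ge C\log K,\qquad (dKS)^C\le T\le e^{\min\{d,K\}/C}.$$
Then there are a finite arm-set and a parameter $\Theta_\star\in\mathcal B(S)$, with only outcome $1$ rewarded and $\kappa_{\mathcal X}\le3K^3$, such that every loss-based algorithm valid at $\Theta_\star$ has
$$\mathbb E[\mathrm{Reg}^B(T)]\ge c\,d\sqrt{KT}\,\min\Big\{\frac S{\log K},\ \sqrt K\Big\}.$$
The thresholds may even depend on $\Theta_\star$.

**Remark 2.** On this instance, the first term of Theorem 2(a) dominates, so the two theorems match up to logarithms. Take $d=K$, $S=\sqrt K$, and $T$ a large power of $K$. It follows that, for any $\alpha<1$, no valid loss-based algorithm can guarantee regret
$$d\sqrt{KT}\,S^\alpha+\mathrm{poly}(d,K,S,\kappa_{\mathcal X})$$
up to logarithms. The removal of polynomial factors of $S$ by Lee et al. (2024b) does not extend to the multinomial model in this form.

**Proof Sketch of Theorem 3.** The norm budget pays for about $K_S$ outcomes with large parameters, up to logarithms. They create about $dK_S$ arms whose rewards can be varied separately. Another $K/2$ outcomes have zero parameters and cost no norm. Fitting their noise lowers the loss by $\Omega(dK)$, and the optimistic rule can spend this entire saving on any one arm.

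That a joint radius over-explores unrelated arms is folklore for linear bandits. The work here is to obtain the dependence on $S$ and to handle every adaptive threshold.

### 4.1 Complete Proof of Theorem 2

Work on the event of Lemma 1, whose failure costs at most one. Call a LossOFU round $t$ *settled* if every parameter plausible at time $t$ has $\|\Delta x_t\|_\infty\le1$. Similar splits are used by Sawarni et al. (2024) and Lee et al. (2024b).

**Settled rounds.** The optimistic parameter $\Theta_t$ is plausible at every time $s\le t$. By Lemma 2(a), $Q_s(\Theta_t)\le16H_s^2(\Theta_t)$ for each settled $s<t$. Lemma 3 thus applies to the settled rounds with $B=32\beta^2$. By optimism, Lemma 2(c) and Cauchy–Schwarz, their regret is
$$\lesssim\sqrt{T\beta^2dK_S\log(3ST)}\lesssim d\sqrt{KK_ST}\log(3ST).$$

**Unsettled rounds in (a).** Let $V_t=I+\sum_{s<t}x_sx_s^\top$. By Lemma 2(a,b), every plausible parameter has
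$$\|\Delta_k\|_{V_t}^2\le4S^2+144\kappa_{\mathcal X}S^2\beta^2=:B'\qquad\text{for all }k.$$
An unsettled round therefore has $\|x_t\|_{V_t^{-1}}^2\ge1/B'$. By the potential inequality (8) in Appendix A, there are at most $2B'd\log(1+T)$ such rounds.

**The warm-up in (b).** Play each of the $d$ arms $re_l/S$ exactly $N$ times. Every true outcome probability at these arms is at least $e^{-2}/(K+1)$, and $\|\delta\|_\infty\le2$ there. By Lemma 2(a,b), every parameter that is plausible afterwards has
$$N(r/S)^2\|\Delta_k\|^2\le144e^2(K+1)\beta^2.$$
With $N=\lceil144e^2(K+1)\beta^2S^2/r^2\rceil$, all later rounds are settled. The warm-up costs at most $dN$. ∎

### 4.2 Complete Proof of Theorem 3

We take $C$ large. The hypotheses then make $d$, $K$ and $S/\log K$ large, and they give $\log T\le\min\{d,K\}/C$. Write
$$g(x,\Theta)=(\Theta x)_1-\log\sum_{k\ne1}e^{(\Theta x)_k}$$
for the log-odds of the reward. It is concave in $\Theta$.

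**Constructing the instance.** Let $n=\lfloor d/4\rfloor$. Let $m$ be the largest power of two not exceeding $\min\{K/4,\ S^2/(1200\log^2K)\}$. Put
$$\Gamma=md^2K,\qquad\varepsilon=\sqrt{\Gamma/T}.$$
The hypotheses imply $\beta^2\le\Gamma$ and $\varepsilon\le1/16$.

Relabel $n+2$ coordinate vectors as $e_0,\dots,e_n,v_0$. In the remaining $d'\ge d/2$ coordinates, take a binary linear code with $m$ words whose nonzero words have relative weight in $[1/4,3/4]$. A random linear code works, because $2me^{-d'/8}<1$. Its normalized sign vectors $v_1,\dots,v_m$ satisfy $|\langle v_k,v_{k'}\rangle|\le1/2$ for $k\ne k'$. By linearity, the multiset of these inner products is the same for every $k$.

The arms are
$$x_\star=\tfrac18e_0,\qquad x_{k,l}=\tfrac12(v_0+v_k+e_l)\quad(1\le k\le m,\ 1\le l\le n).$$
We say that $x_\star$ lies in column $0$ and that $x_{k,l}$ lies in column $l$.

Among the outcomes $2,\dots,K$, designate $m$ *rivals* and an even number $J\ge K/2$ of *fillers*. The rows of $\Theta_\star$ are as follows.

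- Rival $k$ has row $(4\log K)v_k$.
- Outcome $1$ has row $(4\log K)v_0+8(g_0+\varepsilon+\log K)e_0$, with $g_0$ defined below.
- All other rows are zero.

At $x_{k,l}$, outcome $1$ and rival $k$ have logit $2\log K$. All other logits lie in $[-\log K,\log K]$. So rival $k$ carries at least half of the unrewarded probability. All arms $x_{k,l}$ have the same log-odds, which we call $g_0$, and $g_0\in[-\log2,0]$. The arm $x_\star$ has log-odds $g_0+\varepsilon$.

Each play of an arm $x_{k,l}$ thus costs $\Omega(\varepsilon)$. Direct calculation gives $\|\Theta_\star\|_F^2\le288m\log^2K\le S^2/4$ and $\kappa_{\mathcal X}\le3K^3$. At every arm, the fillers have total probability at least $1/(6K)$.

**A good event.** At a given time, we use the following counts.

- $n_l$ is the number of plays in column $l$.
- $N_l$ is the number of those plays that produced a filler.
- $Y_{k,l}$ is the number of those plays that produced rival $k$.
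- $P_{k,l}$ is the sum of the true probabilities of rival $k$ over those plays.

Let $\lambda=3\log T$, so that $\lambda\le J/288$. Apply Ville's inequality to the usual exponential supermartingales for Bernoulli variables. A union bound over at most $T^2$ of them shows that, with probability at least $1-1/T$,
$$N_l\ge\frac{n_l}{12K}-\lambda,\qquad zY_{k,l}-(e^z-1)P_{k,l}\le\lambda\tag{5}$$
at all times, for all $k,l$ and all powers of two $z\in[1/T,1]$.

The identities of the fillers seen in a column can be read from a pre-drawn i.i.d. uniform sequence. Group the fillers into $J/2$ pairs. Let $Z_N$ be the sum, over pairs, of the absolute difference of their counts in the first $N$ entries.

For $N\ge J$, each difference has second moment $v=2N/J$ and fourth moment at most $4v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt v/2$. Hence $\mathbb EZ_N\ge\sqrt{JN}/3$, and the bounded differences inequality gives
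$$\mathbb P\big[Z_N<\sqrt{JN}/6\big]\le e^{-J/72}.$$
We take a union bound over all columns and all $N\in[J,T]$.

With probability at least $1/2$, these bounds on $Z_N$ hold together with (5), Lemma 1 and coverage of $\Theta_\star$. We work on this event.

If $x_\star$ is played at most $T/2+1$ times, the regret is $\Omega(\varepsilon T)$, as required. Otherwise, fix a round $t$ in which $x_\star$ is played after at least $T/2$ earlier plays. All counts below refer to the rounds before $t$. By coverage, $\tau_t=\mathcal L_t(\Theta_\star)+b$ for some $b\ge0$. Define
$$G_b(x)=\max\{g(x,\Theta):\Theta\in\mathcal B(S),\ \mathcal L_t(\Theta)\le\mathcal L_t(\Theta_\star)+b\}.$$
The algorithm's choice means that $G_b(x_\star)\ge G_b(x_{k,l})$ for all $k,l$.

**The index of the optimal arm.** Let $b_0=10^{-5}T$. By Lemma 1, every parameter in the sublevel set has Hellinger distance at most $\sqrt{2(b+\beta^2)/T}$ from the truth at $x_\star$. Hellinger distance bounds total variation, and $f(x_\star,\Theta_\star)\in[1/3,2/3]$. For $b\le b_0$, this yields
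$$G_b(x_\star)\le g_0+\omega,\qquad\omega:=\varepsilon+10\sqrt{2(b+\beta^2)/T}\le\tfrac18.\tag{6}$$

**Ruling out a huge radius.** Suppose that $b>b_0$. The function $b\mapsto G_b(x_\star)-g_0$ is concave and nonnegative, so (6) gives $G_b(x_\star)\le g_0+b/(8b_0)$. Also $G_b(x_\star)\le S\|x_\star\|=S/8$.

Choose $l\ge1$ with $n_l\le T/n$. Let $\Theta^+$ have row $Se_l$ for outcome $1$ and zero rows otherwise. Then
$$g(x_{1,l},\Theta^+)\ge S/4,\qquad\mathcal L_t(\Theta^+)\le b^+:=T\log(K+1)+ST/n.$$
If $b\ge b^+$, then $G_b(x_{1,l})\ge S/4>S/8$. If $b<b^+$, mixing $\Theta_\star$ with weight $b/b^+$ on $\Theta^+$ gives
$$G_b(x_{1,l})\ge g_0+\frac{bS}{4b^+}>g_0+\frac b{8b_0},$$
because $S/\log K$ and $n$ are large. Both cases contradict the choice of $x_\star$. Hence $b\le b_0$.

**Saving loss on the fillers.** Let $\mathcal I=\{l:N_l\ge dK^2\}$. By (5), it contains column $0$. For $l\in\mathcal I$, put $h=\sqrt{J/N_l}/12$.

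Change the $e_l$-coordinates of the filler rows as follows. In each pair, the filler seen more often in column $l$ gets logit $\log(1+h)$ in that column, and its partner gets $\log(1-h)$. No softmax normalizer changes, so no reward changes. The loss decreases by at least
$$hZ_{N_l}-h^2N_l\ge J/144.$$
Doing this for all $l\in\mathcal I$ saves at least $|\mathcal I|J/144$. Each changed entry has size at most $16h$, so the parameter moves by at most $\sqrt2$ in Frobenius norm.

**Spending the saving on one arm.** Fix $k$ and $l\ge1$, and choose a power of two $z\in(4\omega,8\omega]$. In addition to the filler changes, decrease the $e_l$-coordinate of rival $k$ by $2z$. The resulting parameter remains in $\mathcal B(S)$.

Its log-odds at $x_{k,l}$ exceed $g_0$ by at least
$$-\log\Big(1-\frac{1-e^{-z}}2\Big)\ge\frac z4>\omega.$$
By (5), the change to the rival increases the loss by at most
$$zY_{k,l}-(1-e^{-z})P_{k,l}\le\lambda+2z^2P_{k,l}.$$
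By (6), this parameter must lie outside $\mathcal C_t$. Consequently,
$$2z^2P_{k,l}>b+|\mathcal I|J/144-\lambda\ge b+|\mathcal I|J/288.$$
Since $z^2\lesssim(b+\Gamma)/T$ and $|\mathcal I|K\le\Gamma$, we conclude that
$$P_{k,l}\gtrsim T\,|\mathcal I|K/\Gamma\qquad\text{for all }k\text{ and all }l\ge1.\tag{7}$$

**Wrapping up the proof.** First use only $|\mathcal I|\ge1$ in (7). It gives $n_l\ge P_{k,l}\gtrsim T/(md^2)$. By (5) and $T\ge(dKS)^C$, every column then belongs to $\mathcal I$.

Now use (7) again, with $|\mathcal I|=n+1$. The number of suboptimal plays is at least
$$\sum_{k,l}P_{k,l}\gtrsim mn\cdot\frac{TnK}{\Gamma}\gtrsim T.$$
The regret on the good event is therefore $\Omega(\varepsilon T)=\Omega(d\sqrt{KmT})$, which proves the theorem. ∎

## 5 CONCLUSION

Two improvements available for binary logistic bandits cannot be obtained in the multinomial model by changing the confidence set alone. On ellipsoids with $r<r_c$, every confidence set inside the parameter ball leaves an exponential transient. In the range of Theorem 3, every valid sublevel set of the loss leaves a factor $\min\{S,\sqrt K\}$ in the leading term, up to logarithms.

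We have not treated the critical case $r=r_c$ or optimized the constant in the exponent of Theorem 1(a). The algorithm of Theorem 1(b) deliberately inflates some indices, and we make no claim about its computational cost. Whether LossOFU itself avoids an exponential transient on the unit ball, for fixed $K\ge2$, is not settled here.

## A MISSING PROOFS

### A.1 Proof of Lemma 1

This is the standard Hellinger argument for maximum likelihood; see Zhang (2006). For fixed $\Theta$,
$$\mathbb E_{y\sim p}\sqrt{q_y/p_y}=1-H_s^2/2\le e^{-H_s^2/2}.$$
Hence
$$\exp\Big(\tfrac12\Big[\sum_{s<t}H_s^2(\Theta)-\mathcal L_t(\Theta)+\mathcal L_t(\Theta_\star)\Big]\Big)$$
is a nonnegative supermartingale starting at one.

Apply Ville's inequality on a $1/T$-net of $\mathcal B(S)$ of size at most $(3ST)^{dK}$. This proves the claim on the net, with $\beta^2-4$ in place of $\beta^2$.

Each function $\log\mu_k(\Theta x_s)$ is $2$-Lipschitz in $\Theta$. So is $H_s^2=2-2\sum_k\sqrt{p_kq_k}$. Passing from the net to all of $\mathcal B(S)$ therefore costs at most $4$. ∎

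### A.2 Proof of Lemma 2

(a) Let $w_k=\log(q_k/p_k)$. It differs from $\delta_k$ by a constant, and $|w_k|\le2\|\delta\|_\infty\le4S$. Using $|e^{w/2}-1|\ge|w|/(2+|w|)$,
$$Q_s\le\sum_kp_kw_k^2\le(2+2\|\delta\|_\infty)^2\sum_kp_k(e^{w_k/2}-1)^2.$$
The last sum equals $H_s^2$.

(b) Keep only the terms $i$ and $k$ of the variance, and use $(a-b)^2\le2a^2+2b^2$.

(c) Along the segment from $\Theta_\star$ to $\Theta$, the outcome distribution is at most $e^2p$ coordinatewise. The derivative of $f$ along the segment is the covariance of $\rho$ and $\delta$ under that distribution. Its absolute value is at most $\frac e2\sqrt{Q_s}$. ∎

### A.3 Proof of Lemma 3

We use a matrix form of the elliptical potential lemma of Abbasi-Yadkori et al. (2011). Let $A_t$ be at most $T$ positive semidefinite $D\times D$ matrices of trace at most one, and let $G_t=\eta I+\sum_{s<t}A_s$. Then
$$\sum_t\min\{1,\lambda_{\max}(G_t^{-1}A_t)\}\le2\sum_t\log\det(I+G_t^{-1}A_t)\le2D\log(1+T/\eta).\tag{8}$$

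Let $L$ be the set of outcomes whose true rows have norm at most one. It contains $0$, and at most $K_S$ outcomes lie outside it.

In each round, let $\tilde p$ be obtained from $p$ by spreading the mass $p(L)$ uniformly over $L$. Then $e^{-2}\le\tilde p_k/p_k\le e^2$. So the variance $\tilde Q_s$ of $\delta$ under $\tilde p$ is within a factor $e^2$ of $Q_s$.

Put $w_k=\Delta_k-|L|^{-1}\sum_{i\in L}\Delta_i$, and stack the vectors $(w_k)_{k\notin L}$ into $v$. The law of total variance gives
$$\tilde Q_s=v^\top A_sv+\frac1{|L|}\sum_{k\in L}w_k^\top A_s'w_k,$$
where, with $p'=(p_k)_{k\notin L}$,
$$A_s=(\mathrm{diag}(p')-p'p'^\top)\otimes x_sx_s^\top,\qquad A_s'=p(L)\,x_sx_s^\top.$$
Both matrices have trace at most one, and their dimensions are at most $dK_S$ and $d$. All outcomes in $L$ share the same matrix $A_s'$, which is why their number does not enter the bound.

Form $G_t$ and $G_t'$ from the rounds in $\mathcal T$, with $\eta=S^{-4}$. We have $\|v\|^2\le16S^4$ and $|L|^{-1}\sum_{k\in L}\|w_k\|^2\le4S^2$. For the parameter $\Theta_t$, the hypothesis therefore bounds both $\|v\|_{G_t}^2$ and $|L|^{-1}\sum_{k\in L}\|w_k\|_{G_t'}^2$ by $e^2B+16$. It follows that
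$$Q_t(\Theta_t)\lesssim B\Big(\lambda_{\max}(G_t^{-1}A_t)+\lambda_{\max}(G_t'^{-1}A_t')\Big).$$
Two applications of (8) complete the proof. ∎
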